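\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\ones}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{Limits of Hamiltonian descent beyond two-term objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hamiltonian descent minimizes a sum $h+g$ of convex functions using the gradient of $h$ and the gradient of the conjugate of $g$. It needs no choice of norm, and its continuous-time guarantee is the same for every problem. We determine how far this extends to objectives with more terms, where each term is a function of a fixed linear combination of vector variables, some terms are accessed through gradients, and the rest through conjugates. The answer depends on whether the combinations in the conjugate terms form a basis. If they do not, then no flow built from these oracles with constant coefficients has a problem-independent linear rate. In discrete time, suppose that all terms are $\mu$-strongly convex and $L$-smooth in a common Euclidean norm that is not revealed, and let $\kappa=L/\mu\geq2$. In high dimension and for small relative error $\tau$, the optimal number of rounds of oracle calls is $\Theta(\sqrt\kappa\log(1/\tau))$ with a basis and $\Theta(\kappa\log(1/\tau))$ without one. If the norm is known then $O(\sqrt\kappa\log(1/\tau))$ rounds always suffice. The lower bounds hold for every randomized method whose number of calls is sublinear in the dimension. The upper bounds come from a restarted Hamiltonian descent that borrows a kinetic energy from the objective. For quadratics the exact optimal rate is $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ for $h+g$, and $(\kappa-1)/(\kappa+1)$ once a second conjugate term is added.
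\end{abstract}

\section{Introduction and prior work}
A sum $h(y)+g(y)$ of two convex functions can be minimized by treating $h$ as a potential energy and the conjugate $g^*$ as a kinetic energy. This gives the Hamiltonian descent flow of O'Donoghue and Maddison \cite{hd},
\begin{equation}
\label{e-hd}
\dot y_t=\nabla g^*(q_t)-y_t,\qquad \dot q_t=-\nabla h(y_t)-q_t,
\end{equation}
along which a partial duality gap decays at least as fast as $e^{-t}$, whatever the conditioning. No inner product appears in (\ref{e-hd}). The map $\nabla h$ carries primal vectors to dual vectors and $\nabla g^*$ carries them back, so the flow commutes with every linear change of variables. Following \cite{hd} we call this property affine invariance.

Many objectives have more terms. The simplest is a loss with two regularizers, $h+g_1+g_2$, where $\nabla g_1^*$ and $\nabla g_2^*$ are cheap but the conjugate of $g_1+g_2$ is not. We show that (\ref{e-hd}) has no equally good counterpart for this problem, and we identify all the ways of coupling terms by scalar coefficients for which it has one. We call those patterns \emph{regular}. For terms with common curvature bounds and condition number $\kappa$, in high dimension and up to constants that depend on the pattern, the results are as follows.
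\begin{center}
\begin{tabular}{lcc}
\toprule
 & regular & irregular\\
 & (such as $h+g$) & (such as $h+g_1+g_2$)\\
\midrule
constant-coefficient flow with a uniform rate & exists & does not exist\\
rounds per digit, norm known & $O(\sqrt\kappa)$ & $O(\sqrt\kappa)$\\
rounds per digit, norm not known & $\Theta(\sqrt\kappa)$ & $\Theta(\kappa)$\\
\bottomrule
\end{tabular}
\end{center}
So on an irregular pattern a method can be accelerated or affine invariant, but not both. The intuition for $h+g_1+g_2$ is that the dual variable has to be divided between the two regularizers. The evidence of a wrong division is $\nabla g_1^*(q_1)-\nabla g_2^*(q_2)$, which is a primal vector, and without a norm only $\nabla h$ can turn it into a dual correction. The condition numbers of the loss and of the regularizers then multiply.

Acceleration for two terms without using a norm is known \cite{lanzhou,cst,dg}, and we claim no novelty for the rates in the regular column. There are also affine invariant analyses of the conditional gradient method with the same two oracles \cite{pena}. When a Euclidean norm is given, problems with more terms can be written as bilinearly coupled saddle point problems, whose complexity has the square root dependence \cite{zhz,kgr}. The lower bound of Scaman et al.\ \cite{scaman}, which allows both gradients and conjugates, is also of order $\sqrt\kappa$. Dragomir et al.\ \cite{dragomir} rule out acceleration of Bregman methods under relative smoothness, an assumption that does not provide a common norm. Our hard problems are quadratics for which such a norm exists.

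Obstructions to passing from two terms to three are familiar for proximal methods. The direct three-block extension of ADMM can diverge \cite{chyy}, and Ryu \cite{ryu} proved that there is no frugal, unconditionally convergent three-operator resolvent splitting without lifting. These are the closest results in spirit. They concern restricted forms of iteration, and Ryu's obstruction disappears when the state is enlarged. Ours concerns different oracles and places no limit on memory or computation. To our knowledge the classification, the bound for several conjugate terms, and the method that matches it are new. We credit the tools in the proofs where we use them.

\subsection{Curvature and conjugates}
For a differentiable convex function $\varphi$ we write $D_\varphi(u,v)=\varphi(u)-\varphi(v)-\nabla\varphi(v)^T(u-v)$. If $\varphi$ is $\mu$-strongly convex and $L$-smooth in the standard norm then $\varphi^*$ is $(1/L)$-strongly convex and $(1/\mu)$-smooth, $\nabla\varphi^*$ is the inverse of $\nabla\varphi$, and
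\begin{equation}
\label{e-breg}
\max\Big\{\frac\mu2\|u-v\|^2,\ \frac1{2L}\|\nabla\varphi(u)-\nabla\varphi(v)\|^2\Big\}\leq D_\varphi(u,v)\leq\frac L2\|u-v\|^2.
\end{equation}
Matrix norms are spectral norms. For $K>1$ we let $\rho(K)=(\sqrt K-1)/(\sqrt K+1)$.

\section{Splitting patterns}
Let $y$ be a list of blocks $y_j\in\reals^n$ and let $A$ be a real matrix with $m$ rows. It acts blockwise, that is $(Ay)_e=\sum_jA_{ej}y_j\in\reals^n$, and so do all matrices and vectors derived from it. We consider
\begin{equation}
\label{e-primal}
\mbox{minimize}\quad f(y)=\sum_{e=1}^mf_e\big((Ay)_e\big)=h(A_hy)+g(A_gy).
\end{equation}
The rows of $A$ are divided into $A_h$ and $A_g$, and $h$ and $g$ are the separable sums of the corresponding terms. A call to a term of $h$ returns the value and gradient of $f_e$ at a chosen point. A call to a term of $g$ returns the value and gradient of $f_e^*$. The pair $(A_h,A_g)$ is the \emph{pattern}, and it stays fixed as $n$ grows.

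\begin{assumption}
\label{a-pattern}
$A$ has full column rank and no zero row, and $A_h$ and $A_g$ each have at least one row.
\end{assumption}

\begin{assumption}
\label{a-curv}
There is a matrix $M\succ0$ such that, in the norm $(x^TMx)^{1/2}$ on $\reals^n$,
\begin{itemize}
\item each term of $h$ is $\mu_h$-strongly convex and $L_h$-smooth,
\item each term of $g$ is $\mu_g$-strongly convex and $L_g$-smooth,
\end{itemize}
where $0<\mu_h<L_h$, $0<\mu_g<L_g$ and $\mu_h\leq L_g$.
\end{assumption}
We shall use the notation
\[
\kappa_h=\frac{L_h}{\mu_h},\quad\kappa_g=\frac{L_g}{\mu_g},\quad a=\frac{\mu_h}{L_g}\leq1,\quad b=\frac{L_h}{\mu_g},\quad K=\frac ba=\kappa_h\kappa_g.
\]
Errors are measured relative to $\Delta=\sum_e(f_e(0)+f_e^*(0))$, the duality gap at the origin.

The pattern is \emph{regular} if $A_g$ is square and invertible. In that case taking $A_gy$ as the variable puts (\ref{e-primal}) in the form studied in \cite{hd}. An irregular pattern has a \emph{cut}, which is a nonzero vector $\xi\in A_h\ker A_g$, or a \emph{loop}, which is a nonzero vector $\xi\in\ker A_g^T$, or both. For example, $h+g_1+g_2$ has $A_h=1$, $A_g=(1,1)^T$ and the loop $(1,-1)$.

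\subsection{Affine invariance}
A method knows the pattern, the four constants and $n$, but not $M$. In one \emph{round} it makes a batch of calls to terms of $g$ and then a batch of calls to terms of $h$. The calls in a batch are chosen together, using all earlier answers and any amount of randomness and computation. A $k$-round method is defined for every $n$, and we require that it makes $o(n)$ calls in total as $n\to\infty$. Some such limit is needed, because $n+1$ calls reveal a quadratic term completely. Define
\[
\err_k=\inf_{k\text{-round methods}}\ \sup_{\text{problems}}\ \frac{\mathbb E[f(y)-f_\star]}{\Delta},
\]
where $y$ is the output and the supremum is over problems of all dimensions that satisfy assumption~\ref{a-curv} and have $\Delta>0$. We write $\err^Q_k\leq\err_k$ for the same quantity when all terms are quadratic.

Replacing each $f_e$ by $f_e\circ R^{-1}$, for an invertible $R$, preserves assumption~\ref{a-curv} and $\Delta$. So $\err_k$ is the best guarantee that does not depend on the coordinates. A method is \emph{affine invariant} if this replacement multiplies its primal vectors by $R$ and its dual vectors by $R^{-T}$. Such a method has the same worst case for $M=I$ as for all $M$. Our lower bounds therefore apply to it even when $M=I$, and its upper bounds need only be proved for $M=I$.

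\subsection{Optimality conditions}
Let $\Pi_h$ and $\Pi_g$ be the orthogonal projectors onto $A_h\ker A_g$ and $\ker A_g^T$, and set
\[
B=(I-\Pi_h)A_hA_g^\dagger,\qquad J=\begin{bmatrix}0&B\\-B^T&0\end{bmatrix},\qquad\Pi=\begin{bmatrix}\Pi_h&0\\0&\Pi_g\end{bmatrix}.
\]
The pattern is regular exactly when $\Pi=0$. We collect the inputs of the oracles in $z=(x,q)$ and let $\Phi(z)=h(x)+g^*(q)$. The point $z_\star=(A_hy_\star,\nabla g(A_gy_\star))$ satisfies
\begin{equation}
\label{e-opt}
(I-\Pi)z_\star=J\nabla\Phi(z_\star),\qquad\Pi\nabla\Phi(z_\star)=0.
\end{equation}
As in \cite{hd} we use the partial duality gap $\gap(z)=D_\Phi(z,z_\star)$. From $z$ we recover a primal point $y(z)$ as the unique solution of
\[
A_gy=(I-\Pi_g)\nabla g^*(q),\qquad A_hy=B\nabla g^*(q)+\Pi_hx.
\]
With $\Gamma=\kappa_g+b\|B\|^2+\kappa_h\|\Pi_h\|$ we have
\begin{equation}
\label{e-recover}
\gap(0)\leq\Delta,\qquad f(y(z))-f_\star\leq\Gamma\,\gap(z).
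\end{equation}
These facts are verified in the appendix.

\subsection{Three families of quadratics}
\label{s-families}
Fix a symmetric matrix $T\succ0$ and a vector $c\in\reals^n$. In each family below $\Delta\leq\frac12c^TT^{-1}c$. In each we single out a linear combination $v\in\reals^n$ of the blocks of $y$, and scalar functions $\phi$ and $w>0$, such that
\begin{equation}
\label{e-reduce}
v_\star=\phi(T)c,\qquad f(y)-f_\star\geq\tfrac12(v-v_\star)^Tw(T)(v-v_\star).
\end{equation}
The inequality follows from $f(y)-f_\star=\sum_eD_{f_e}((Ay)_e,(Ay_\star)_e)$ by dropping terms and using the Cauchy--Schwarz inequality. Throughout, $\xi$ is a unit vector.

\paragraph{Cut.} Let $\xi=A_h\bar y$ with $A_g\bar y=0$. The terms of $h$ are $f_e(x)=\frac12x^TTx-\xi_ec^Tx$ and the terms of $g$ are $\frac12\|x\|^2$. The point with blocks $\bar y_jT^{-1}c$ minimizes every term. So (\ref{e-reduce}) holds with $v=\xi^TA_hy$, $\phi(\lambda)=1/\lambda$ and $w(\lambda)=\lambda$.

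\paragraph{Loop.} Let $A_g^T\xi=0$, choose an index $o$ with $\xi_o\neq0$, and let $r^T$ be row $o$ of $A_g$. The terms of $h$ are $\frac12\|x\|^2$ and the terms of $g$ are given by
\begin{equation}
\label{e-loop}
f_e^*(q)=\tfrac12q^T(T+\delta_eI)q+\xi_ec^Tq,
\end{equation}
where $\delta_o=\delta>0$ and $\delta_e=0$ otherwise. If $\delta$ were zero then the primal solution would be $y_\star=0$ and only the multipliers would be hard to find. The perturbation transfers the difficulty to the primal solution.

To find $\phi$ it is enough to take $n=1$, $T=\lambda$ and $c=1$. The optimality conditions are
\[
(A_gy)_e=(\lambda+\delta_e)q_e+\xi_e,\qquad A_h^TA_hy+A_g^Tq=0.
\]
Applying $A_g^T$ to the first and using the second gives $(A_g^TA_g+\lambda A_h^TA_h)y=\delta q_or$. Hence $r^Ty=\delta q_o\ell(\lambda)$, where
\[
\ell(\lambda)=r^T(A_g^TA_g+\lambda A_h^TA_h)^{-1}r.
\]
We have $0<\ell\leq1$ because $r\neq0$ and $rr^T\preceq A_g^TA_g$. Row $o$ of the first condition now determines $q_o$, and (\ref{e-reduce}) holds with
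\begin{equation}
\label{e-phi}
v=r^Ty,\qquad\phi(\lambda)=\frac{-\xi_o\,\delta\,\ell(\lambda)}{\lambda+\delta-\delta\ell(\lambda)},\qquad w(\lambda)=\frac1{\lambda+\delta}.
\end{equation}

\paragraph{Regular.} Here $B=A_hA_g^{-1}\neq0$. We use the same terms as for a loop, but with all $\delta_e=0$ and with $\xi$ a top eigenvector of $B^TB$. The scalar optimality condition is $(I+\lambda B^TB)A_gy=\xi$. So (\ref{e-reduce}) holds with $v=\xi^TA_gy$, $\phi(\lambda)=1/(1+\|B\|^2\lambda)$ and $w(\lambda)=1/\lambda$.

\medskip
Put $\delta=0$ in the cut and regular families. All three families satisfy assumption~\ref{a-curv} provided that
\begin{equation}
\label{e-member}
aI\preceq T\preceq(b-\delta)I,\qquad\delta\leq(\kappa_g-1)a.
\end{equation}
Indeed, on an eigenspace of $T$ with eigenvalue $\lambda$ the terms of $h$ have a common curvature $\eta$, and the terms of $g$ have curvatures between $\gamma_-=\eta/(\lambda+\delta)$ and $\gamma_+=\eta/\lambda$. Let $M$ act on this eigenspace as the scalar $M_\lambda=\max\{\eta/L_h,\gamma_+/L_g\}$. The smoothness bounds hold by definition. The bound $\mu_hM_\lambda\leq\eta$ follows from $\lambda\geq a$, and $\mu_gM_\lambda\leq\gamma_-$ follows from $\lambda+\delta\leq b$ and $\gamma_+/\gamma_-\leq\kappa_g$.

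\subsection{Continuous time}
A \emph{splitting flow} is an ODE $\dot u_t=F(u_t)$ on finitely many blocks in $\reals^n$, started at $u_0=0$, together with an output $y_t=Y(u_t)$. The maps $F$ and $Y$ are computed by a fixed finite sequence of operations. Each operation evaluates one of the available gradients, or forms a linear combination of blocks with scalar coefficients that do not depend on the problem. The flow has a \emph{uniform rate} if there is $\sigma>0$ such that $\|y_t-y_\star\|=O(e^{-\sigma t})$ for every problem with smooth, strongly convex terms. The implied constant may depend on the problem.

\begin{theorem}
\label{t-flow}
Under assumption~\ref{a-pattern}, a splitting flow with a uniform rate exists if and only if the pattern is regular.
\end{theorem}
\begin{proof}
For a regular pattern take the flow $\dot z_t=J\nabla\Phi(z_t)-z_t$ of \cite{hd}, with output $y(z_t)$. By (\ref{e-opt}) its right hand side is $J\nabla\gap(z_t)+z_\star-z_t$. Skew symmetry and convexity give $\frac d{dt}\gap(z_t)\leq-\gap(z_t)$, and (\ref{e-recover}) gives the rate $\sigma=1/2$.

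Now suppose that an irregular pattern has a flow with uniform rate $\sigma$. Run it on the cut or loop family with $n=1$, $T=\lambda$ and $c=1$, and let $p=(\lambda,\delta)$ range over the open positive quadrant. (The cut family does not use $\delta$.) The gradients are affine maps with coefficients polynomial in $p$. Hence $\dot u=Cu+c_0$ and $v=c_1^Tu+c_2$, where $C,c_0,c_1,c_2$ are polynomial in $p$. The Laplace transform of $v_t$ satisfies
\[
s\hat v(s)=c_1^T(sI-C)^{-1}c_0+c_2=\frac{P(s,p)}{Q(s,p)},
\]
with $P$ and $Q$ coprime polynomials. Since $Q$ divides $\det(sI-C)$, we may take it to be monic in $s$, of degree $j$ say. By Gauss's lemma and B\'ezout's identity, $P(\cdot,p)$ and $Q(\cdot,p)$ have no common root for $p$ outside the zero set of some nonzero polynomial.

Fix such a $p$. Since $v_t=v_\star+O(e^{-\sigma t})$, the function $s\hat v(s)$ is holomorphic for $\mathrm{Re}\,s>-\sigma$ and equals $v_\star$ at $s=0$. So every root of $Q(\cdot,p)$ has modulus at least $\sigma$, and
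\[
|Q(0,p)|\geq\sigma^j,\qquad v_\star=P(0,p)/Q(0,p).
\]
By continuity both statements hold on the whole quadrant, so $v_\star$ has a finite limit as $p\to0$. This is false for a cut, where $v_\star=1/\lambda$. For a loop, $\ell(\lambda)$ increases to some $\ell_0\in(0,1]$ as $\lambda\downarrow0$. The limit of (\ref{e-phi}) along the ray $\delta=\theta\lambda$ is then $-\xi_o\theta\ell_0/(1+\theta-\theta\ell_0)$, which depends on $\theta$. Either case is a contradiction.
\end{proof}

\section{Lower bound for all methods}
We now drop the restriction to constant coefficients and prove our main result.

\begin{theorem}
\label{t-lower}
Let assumptions \ref{a-pattern} and \ref{a-curv} hold. There is $C>0$, depending only on the pattern, such that the following holds for all $k\geq0$. If the pattern is irregular then
\[
\err^Q_k\geq C\theta^2\,\rho\Big(\frac{\kappa_h\kappa_g}{1+\theta}\Big)^{2k+2}\qquad\text{for all }0<\theta\leq\min\{1,\kappa_g-1\}.
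\]
If it is regular then $\err^Q_k\geq C\rho(K_0)^{2k+2}$, where $K_0=(1+\|B\|^2b)/(1+\|B\|^2a)$.
\end{theorem}

We need two lemmas, both proved in the appendix. The first says that on a randomly rotated problem a method can do little more than apply a polynomial. Reductions of this kind are due to Nemirovsky \cite{nem} for deterministic methods and to Chewi et al.\ \cite{chewi} for randomized ones. We give a direct proof of the version we use.

\begin{lemma}
\label{l-krylov}
Let $\lambda_0,\dots,\lambda_{k+1}$ be distinct, let $\omega_0,\dots,\omega_{k+1}>0$, and let $d>N+2$. Let $T_0=\diag(\lambda_0I_d,\dots,\lambda_{k+1}I_d)$, and let $c_0$ be a vector whose $i$th block has squared norm $\omega_i$. Put $T=OT_0O^T$ and $c=Oc_0$, where $O$ is a uniformly random orthogonal matrix. Suppose that an algorithm is given $c$, multiplies fewer than $N$ vectors by $T$ in $k$ adaptive batches, and returns $v$. Then for all functions $\phi$ and $w>0$,
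\[
\mathbb E\,(v-\phi(T)c)^Tw(T)(v-\phi(T)c)\geq\Big(1-\frac{(k+2)N}{d-N-2}\Big)\min_{\deg\pi\leq k}\sum_i\omega_iw(\lambda_i)\big(\phi(\lambda_i)-\pi(\lambda_i)\big)^2.
\]
\end{lemma}

We call a function on an interval \emph{completely monotone} if its divided differences of each order $j\geq0$, multiplied by $(-1)^j$, are nonnegative. This holds if its derivatives have the same signs. The property is preserved by sums, by pointwise limits and, through the Leibniz rule, by products.

\begin{lemma}
\label{l-cheb}
For $0<\alpha<\beta$ and $k\geq0$ there are distinct points $s_0,\dots,s_{k+1}\in[\alpha,\beta]$ and positive weights $\nu_i$ summing to one such that
\[
\sum_i\nu_i\Big(\frac{\psi(s_i)}{s_i}-\pi(s_i)\Big)^2\geq\frac{\psi(\alpha)^2}{4\alpha^2}\,\rho(\beta/\alpha)^{2k+2}
\]
for every completely monotone $\psi$ on $[\alpha,\beta]$ and every polynomial $\pi$ of degree at most $k$.
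\end{lemma}

\begin{proof}[Proof of theorem~\ref{t-lower}]
Use the families of section~\ref{s-families} with $T$ and $c$ as in lemma~\ref{l-krylov}, so that $n=(k+2)d$. In each family only one of the two batches in a round involves $T$, and each of its calls can be answered from $c$ and one product with $T$. A $k$-round method is therefore an algorithm of the kind in the lemma, with $N=o(d)$. Its worst case is at least its average over $O$. Letting $d\to\infty$ and using (\ref{e-reduce}) and $\Delta\leq\frac12c^TT^{-1}c$, we obtain
\begin{equation}
\label{e-ratio}
\err^Q_k\geq\frac{\min_{\deg\pi\leq k}\sum_i\omega_iw(\lambda_i)(\phi(\lambda_i)-\pi(\lambda_i))^2}{\sum_i\omega_i/\lambda_i}
\end{equation}
whenever (\ref{e-member}) holds. It remains to choose $\lambda_i$ and $\omega_i$.

Suppose that there is a loop. Let $\delta=\theta a$ and apply lemma~\ref{l-cheb} on $[\alpha,\beta]=[a+\delta,b]$, noting that $\alpha<\beta$ because $1+\theta\leq\kappa_g<K$. Take $\lambda_i=s_i-\delta$ and $\omega_i=\nu_is_i$. Then (\ref{e-member}) holds, $\omega_iw(\lambda_i)=\nu_i$, and the denominator of (\ref{e-ratio}) is at most $1+\theta$. In the variable $s=\lambda+\delta$, equation (\ref{e-phi}) reads
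\[
\phi=-\xi_o\delta\,\frac{\psi(s)}s,\qquad\psi(s)=\sum_{j\geq0}\frac{\delta^j\,\ell(s-\delta)^{j+1}}{s^j},
\]
and the series converges since $\delta\ell<s$. Writing $X=A_g^TA_g+\lambda A_h^TA_h$, we have
\[
(-1)^j\ell^{(j)}(\lambda)=j!\,r^TX^{-1/2}\big(X^{-1/2}A_h^TA_hX^{-1/2}\big)^jX^{-1/2}r\geq0.
\]
So $\ell$ is completely monotone, as is $1/s$, and hence so is $\psi$. Moreover $\psi(\alpha)\geq\ell(a)\geq\ell(1)$. Lemma~\ref{l-cheb} now gives
\[
\err^Q_k\geq\frac{\xi_o^2\,\ell(1)^2\,\theta^2}{4(1+\theta)^3}\,\rho\Big(\frac K{1+\theta}\Big)^{2k+2},
\]
which is the claim with $C=\xi_o^2\ell(1)^2/32$.

In the other two cases take $\psi=1$ and $\omega_i=\nu_i\lambda_i$, so that the denominator of (\ref{e-ratio}) is one. For a cut use $[\alpha,\beta]=[a,b]$ and $\lambda_i=s_i$. Then $\omega_iw(\lambda_i)\geq a^2\nu_i$, so $\err^Q_k\geq\rho(K)^{2k+2}/4$, which implies the claim because $\rho$ is increasing. For a regular pattern use $[\alpha,\beta]=[1+\|B\|^2a,\,1+\|B\|^2b]$ and define $\lambda_i$ by $s_i=1+\|B\|^2\lambda_i$. Then $\omega_iw(\lambda_i)=\nu_i$, and the claim holds with $C=1/(4(1+\|B\|^2)^2)$.
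\end{proof}

\section{A matching method}
\subsection{Borrowed kinetic energy}
The flow of \cite{hd} has no way to enforce the second condition in (\ref{e-opt}). We attach to that condition a new momentum $\zeta=(\zeta_h,\zeta_g)$ with one block for each term. The blocks of $\zeta_h$ are dual vectors and those of $\zeta_g$ are primal vectors. This momentum needs a kinetic energy. If it is known that $M=I$ then we can use
\begin{equation}
\label{e-euclid}
\Psi_0(\zeta)=\frac2{\mu_h}\|\zeta_h\|^2+2L_g\|\zeta_g\|^2.
\end{equation}
Otherwise we borrow one from the objective, in the spirit of the kinetic energies built from conjugates in \cite{mptod}. Fix any term $f_i$ of $h$ and any term $f_j$ of $g$, and let
\begin{equation}
\label{e-borrow}
\Psi(\zeta)=\frac4a\Big(\sum_{e\text{ in }h}D_{f_j^*}(\zeta_e,0)+\sum_{e\text{ in }g}D_{f_i}(\zeta_e,0)\Big).
\end{equation}
Its gradient is available from the oracles. When $M=I$, (\ref{e-breg}) gives $\Psi\geq\Psi_0$.

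Given an anchor point $z^0$, write $Z=(z,\zeta)$ and consider the flow $\dot Z=G(Z)-Z$, where
\[
G(Z)=\big(J\nabla\Phi(z)+\Pi\nabla\Psi(\zeta)+\Pi z^0,\ -\Pi\nabla\Phi(z)\big).
\]
This is a Hamiltonian descent flow. To see it, define
\[
\Hc(Z)=\gap(z)+\Psi(\zeta)+\zeta^T\Pi(z^0-z_\star),\qquad\tilde J=\begin{bmatrix}J&\Pi\\-\Pi&0\end{bmatrix},\qquad Z_\star=(z_\star,0).
\]
Then $\tilde J$ is skew symmetric and (\ref{e-opt}) gives
\begin{equation}
\label{e-G}
G(Z)=\tilde J\nabla\Hc(Z)+Z_\star.
\end{equation}
In contrast to \cite{hd}, $Z_\star$ need not minimize $\Hc$. We use only that $\Hc$ is convex and $\Hc(Z_\star)=0$, and we remove the resulting bias by moving the anchor, as in the proximal method of multipliers \cite{rock}.

\subsection{Discretization}
We use an extragradient step \cite{korp}, whose role in acceleration is explained in \cite{cst}:
\begin{equation}
\label{e-step}
W=(1-\epsilon)Z+\epsilon G(Z),\qquad Z^+=(1-\epsilon)Z+\epsilon G(W),\qquad\epsilon=\frac1{1+\Omega}.
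\end{equation}
An \emph{epoch} starts from $Z=(z^0,0)$ and takes $\lceil(1+\Omega)\ln4\rceil$ steps. Its final $z$ is the anchor of the next epoch. The first anchor is $0$ and the output is $y(z)$.

\begin{theorem}
\label{t-upper}
Let assumptions \ref{a-pattern} and \ref{a-curv} hold and let $0<\tau<1$. With the energy (\ref{e-borrow}) and
\[
\Omega=\|B\|\sqrt b+2\|\Pi\|\sqrt{\kappa_h\kappa_g},
\]
the method is affine invariant, makes at most $2m$ calls per round, and attains $f(y)-f_\star\leq\tau\Delta$ within
\[
2+5(1+\Omega)\lceil\log_2(\Gamma/\tau)\rceil
\]
rounds. If $M=I$ then the same bound on the rounds holds with $\Psi_0$ in place of $\Psi$ and
\[
\Omega=\|B\|\sqrt b+2\max\{\|\Pi_h\|\sqrt{\kappa_h},\ \|\Pi_g\|\sqrt{\kappa_g}\}.
\]
\end{theorem}
\begin{proof}
With (\ref{e-borrow}) the method only calls the oracles and forms scalar combinations of primal blocks with primal blocks and of dual blocks with dual blocks. It is therefore affine invariant, and we may assume that $M=I$ in both cases.

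The function $\Hc$ is separable in $x,q,\zeta_h,\zeta_g$, with smoothness constants $L_h,1/\mu_g,\Lambda_h,\Lambda_g$. For (\ref{e-borrow}) we can take $\Lambda_h=4/(a\mu_g)$ and $\Lambda_g=4L_h/a$. For (\ref{e-euclid}) we can take $\Lambda_h=4/\mu_h$ and $\Lambda_g=4L_g$. Let $\Lambda$ be the block diagonal matrix of these four constants. In both cases
\[
\|\Lambda^{1/2}\tilde J\Lambda^{1/2}\|\leq\|B\|\sqrt b+\max\Big\{\|\Pi_h\|\sqrt{L_h\Lambda_h},\ \|\Pi_g\|\sqrt{\Lambda_g/\mu_g}\Big\}=\Omega.
\]
By (\ref{e-G}) we have $Z^+-W=\epsilon\tilde J(\nabla\Hc(W)-\nabla\Hc(Z))$. Applying (\ref{e-breg}) to each block gives
\[
D_\Hc(Z^+,W)\leq\frac{\epsilon^2\Omega^2}2\big\|\Lambda^{-1/2}(\nabla\Hc(W)-\nabla\Hc(Z))\big\|^2\leq\epsilon^2\Omega^2D_\Hc(Z,W)\leq(1-\epsilon)D_\Hc(Z,W).
\]
Also $Z^+=(1-\epsilon)Z+\epsilon Z_\star+\epsilon\tilde J\nabla\Hc(W)$, and the last term is orthogonal to $\nabla\Hc(W)$. Expanding around $W$,
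\begin{align*}
\Hc(Z^+)&=(1-\epsilon)\big(\Hc(Z)-D_\Hc(Z,W)\big)+\epsilon\big(\Hc(Z_\star)-D_\Hc(Z_\star,W)\big)+D_\Hc(Z^+,W)\\
&\leq(1-\epsilon)\Hc(Z).
\end{align*}
An epoch starts with $\Hc=\gap(z^0)$, so it ends with $\Hc\leq\gap(z^0)/4$. On the other hand, completing the square in (\ref{e-euclid}) shows that for every $\zeta$,
\[
\Psi_0(\zeta)+\zeta^T\Pi(z^0-z_\star)\geq-\frac{\mu_h}8\|x^0-x_\star\|^2-\frac1{8L_g}\|q^0-q_\star\|^2\geq-\frac14\gap(z^0).
\]
Since $\Psi\geq\Psi_0$, with either energy the epoch ends with $\gap(z)\leq\gap(z^0)/2$. By (\ref{e-recover}), $\lceil\log_2(\Gamma/\tau)\rceil$ epochs suffice. Each evaluation of $G$ takes one round, so an epoch takes at most $5(1+\Omega)$ rounds. One further round supplies $\nabla f_i(0)$ and $\nabla f_j^*(0)$, and one supplies the output.
\end{proof}

\begin{corollary}
\label{c-main}
Fix a pattern satisfying assumption~\ref{a-pattern}, and let $\mu_h=\mu_g=\mu$, $L_h=L_g=L$ and $\kappa=L/\mu\geq2$. For $\tau\leq\tau_0/\kappa$, the least $k$ with $\err_k\leq\tau$ is
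\[
\Theta\big(\sqrt\kappa\log(1/\tau)\big)\ \text{ if the pattern is regular},\qquad\Theta\big(\kappa\log(1/\tau)\big)\ \text{ otherwise}.
\]
If $M$ is known then $O(\sqrt\kappa\log(1/\tau))$ rounds suffice in both cases. Here $\tau_0>0$ and the implied constants depend only on the pattern.
\end{corollary}
\begin{proof}
We have $a=1/\kappa$, $b=\kappa$, $K=\kappa^2$ and $\Gamma=O(\kappa)$, so theorem~\ref{t-upper} gives the upper bounds. For the lower bounds use theorem~\ref{t-lower} with $\theta=1$. Both $K/2$ and $K_0=\Theta(\kappa)$ are bounded away from one, and $\ln(1/\rho(x))=O(1/\sqrt x)$ for such $x$.
\end{proof}

\section{Connection to other methods}
\subsection{Chebyshev iteration}
For sums of quadratics the rates in theorem~\ref{t-lower} are exact, and they are attained by a preconditioned Chebyshev iteration on the dual problem.

\begin{theorem}
\label{t-exact}
For the pattern $h(y)+g_1(y)+\dots+g_l(y)$, with one gradient term and $l$ conjugate terms, and under assumption~\ref{a-curv},
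\[
\lim_{k\to\infty}(\err^Q_k)^{1/(2k)}=\begin{cases}\rho\big((1+b)/(1+a)\big)&l=1,\\ \rho(b/a)&l\geq2.\end{cases}
\]
If $\mu_h=\mu_g$ and $L_h=L_g$, with ratio $\kappa$, these rates are $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and $(\kappa-1)/(\kappa+1)$.
\end{theorem}
\begin{proof}
The lower bounds follow from theorem~\ref{t-lower}, with $B=1$ when $l=1$, and by letting $\theta\to0$ after $k\to\infty$ when $l\geq2$.

For the upper bounds let $H$ and $P_i$ be the Hessians of $h$ and $g_i^*$. Assumption~\ref{a-curv} gives $aH^{-1}\preceq P_i\preceq bH^{-1}$. The dual problem is to minimize $U(q)=\sum_ig_i^*(q_i)+h^*(-\sum_iq_i)$, which has Hessian $\diag(P_i)+\ones\ones^T\otimes H^{-1}$. We cannot evaluate $\nabla U$, but one round gives
\[
H\nabla_{q_i}U(q)=\nabla h(\nabla g_i^*(q_i))+\textstyle\sum_jq_j,\qquad i=1,\dots,l.
\]
So we can evaluate $(S\otimes H)\nabla U$ for any $l\times l$ matrix $S$. For $S=(I+\ones\ones^T/a)^{-1}$ we have
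\[
a(S\otimes H)^{-1}\preceq\nabla^2U\preceq b(S\otimes H)^{-1}.
\]
For $l=1$ we take $S=1$ instead, and the bounds become $1+a$ and $1+b$. Let $\bar\rho$ be the claimed rate. By the standard bound for Chebyshev iteration, $k-1$ steps from $q=0$ with preconditioner $S\otimes H$ give
\[
U(q)-U_\star\leq4\bar\rho^{\,2k-2}(U(0)-U_\star)\leq4\bar\rho^{\,2k-2}\Delta.
\]
In the last round we return $y=\nabla g_1^*(q_1)$. The method is affine invariant, so take $M=I$. Then $\frac{\mu_g}2\|y-y_\star\|^2\leq D_{g_1^*}(q_1,q_{1\star})\leq U(q)-U_\star$, and so $f(y)-f_\star\leq4(b+l\kappa_g)\bar\rho^{\,2k-2}\Delta$.
\end{proof}

These two rates are the classical ones of conjugate gradient and of gradient descent. On quadratics, a second conjugate term costs exactly the gain from acceleration.

\subsection{Euclidean splitting methods}
Augmented Lagrangian versions of the Frank--Wolfe method \cite{gpl} couple several conjugate oracles through a Euclidean penalty, which plays a role similar to (\ref{e-euclid}). Theorem~\ref{t-lower} shows that knowing a suitable norm has real value in this setting, since no other use of the same oracles can replace it. Methods such as ADMM or three-operator splitting \cite{dy} call proximal operators. Those are different oracles, defined by a norm, and our lower bounds do not cover them.

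\section{Examples}
\subsection{A loss with two regularizers}
Consider $h+g_1+g_2$ with $L_h=\mu_g=1$, $L_g=2$ and $\mu_h$ small. In the hidden norm the objective has condition number at most $5/2$. If that norm is known, or if $\nabla(g_1+g_2)^*$ is available, then theorem~\ref{t-upper} gives $O(\log(1/\tau))$ rounds uniformly in $\mu_h$. With separate oracles and no norm, the proof of theorem~\ref{t-lower} applies with $\xi_o^2=1/2$, $\ell(1)=1/3$ and $\theta=1$, and gives
\[
\err_k\geq\frac1{576}\Big(\frac{1-\sqrt{\mu_h}}{1+\sqrt{\mu_h}}\Big)^{2k+2}.
\]
Now let $\mu_h\to0$. If the loss is only assumed to be smooth and convex, then no dimension-independent number of calls guarantees a relative error below $1/576$.

\subsection{Networks}
Let $f(y)=\sum_{e=(i,j)}f_e(y_i-y_j)$ on a connected graph without self-loops, with one node fixed at zero and with edges of both kinds. The pattern is regular exactly when the edges accessed through conjugates form a spanning tree. This is the classical condition, no loop of capacitors and no cutset of inductors, under which the energy variables of an LC circuit are free of algebraic constraints \cite{msb}, and our terms `loop' and `cut' come from there. By corollary~\ref{c-main} the same condition decides whether affine invariant acceleration is possible.

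\section{Conclusion}
Among the patterns (\ref{e-primal}), those that regroup into the two-term form of Hamiltonian descent are the only ones with a constant-coefficient flow of uniform rate, and the only ones that can be accelerated in high dimension without knowing the norm. On all others the condition numbers of the two kinds of term multiply, and a restarted Hamiltonian descent attains the resulting complexity. Our bounds match up to constants that depend on the pattern, and give the exact rate for sums of quadratics with one gradient term. The exact rate for non-quadratic terms, and the best dependence on the pattern, remain open.

\newpage
\section*{Appendix}
\subsection*{Optimality conditions and primal recovery}
Write $z_\star=(x_\star,q_\star)$ and $\nabla\Phi(z_\star)=(u_\star,p_\star)$, so that $p_\star=A_gy_\star$. Optimality of $y_\star$ means that
\begin{equation}
\label{e-kkt}
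A_h^Tu_\star+A_g^Tq_\star=0.
\end{equation}
For any $y$ we have $y-A_g^\dagger A_gy\in\ker A_g$, and so $BA_gy=(I-\Pi_h)A_hy$. This gives $(I-\Pi_h)x_\star=Bp_\star$. We have $\Pi_gp_\star=0$ because $p_\star$ is in the range of $A_g$. Pairing (\ref{e-kkt}) with vectors in $\ker A_g$ gives $\Pi_hu_\star=0$. Multiplying (\ref{e-kkt}) by $(A_g^\dagger)^T$ then gives $(I-\Pi_g)q_\star=-B^Tu_\star$. This proves (\ref{e-opt}).

The equality case of Fenchel's inequality gives $D_h(0,x_\star)+D_{h^*}(0,u_\star)=h(0)+h^*(0)+u_\star^Tx_\star$, and similarly for $g$. By (\ref{e-kkt}) we have $u_\star^Tx_\star+q_\star^Tp_\star=0$. So $\Delta$ is a sum of four Bregman divergences, two of which make up $\gap(0)$, and $\gap(0)\leq\Delta$.

Now let $p=\nabla g^*(q)$. The point $y=A_g^\dagger p$ satisfies $A_gy=(I-\Pi_g)p$ and $(I-\Pi_h)A_hy=Bp$. Adding an element of $\ker A_g$ preserves both equations and can make $\Pi_hA_hy=\Pi_hx$. So $y(z)$ exists. It is unique because $A$ has full column rank, and its blocks are fixed scalar combinations of those of $p$ and $x$. The second inequality of (\ref{e-recover}) is thus unaffected by a change of coordinates, and we take $M=I$. For $y=y(z)$,
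\begin{align*}
f(y)-f_\star&=D_h(A_hy,x_\star)+D_g(A_gy,p_\star)\\
&\leq\frac{L_h}2\Big(\|B\|^2\|p-p_\star\|^2+\|\Pi_h(x-x_\star)\|^2\Big)+\frac{L_g}2\|p-p_\star\|^2.
\end{align*}
By (\ref{e-breg}) we have $\|p-p_\star\|^2\leq2\,\gap(z)/\mu_g$ and $\|x-x_\star\|^2\leq2\,\gap(z)/\mu_h$, which completes the proof of (\ref{e-recover}).

\subsection*{Proof of lemma~\ref{l-krylov}}
Fix the random seed of the algorithm. Let $E_i$ be the $i$th eigenspace of $T_0$, let $e_i$ be the normalized projection of $c_0$ onto $E_i$, and let $V_j=\{\pi(T_0)c_0:\deg\pi\leq j\}$.

We sample $O$ gradually. Given the restriction of $O$ to a subspace $S$, its restriction to $S^\perp$ is a uniformly random isometry onto $(OS)^\perp$. This remains true when we enlarge $S$ by revealing $Ou$ or $O^Tu$ for a vector $u$ determined by what is already revealed. After $j$ batches we shall have $S=V_j+W$, where $W=\bigoplus_iW_i$ and $W_i\subseteq E_i$. At the start $W=0$ and we reveal $c=Oc_0$.

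Take the queries of batch $j+1$ one at a time. If a query is not in $OS$, let $u$ be its normalized component orthogonal to $OS$ and reveal $\gamma=O^Tu$, which is uniform on the unit sphere of $S^\perp$. For each $i$ add the projection $\gamma_i$ of $\gamma$ onto $E_i$ to $W_i$, and reveal $O\gamma_i$. We call this an \emph{extension}. When the batch is exhausted all its queries lie in $O(V_j+W)$. We then reveal $OT_0^{j+1}c_0$. Since $T_0(V_j+W)\subseteq V_{j+1}+W$, this determines all the answers.

After $k$ batches we treat the output as one more query, without answering it. There have then been at most $N$ extensions, and $O^Tv\in\pi(T_0)c_0+W$ for some polynomial $\pi$ of degree at most $k$. Let $\beta_i$ be the squared norm of the projection of $e_i$ onto $W_i$. The component of $O^T(v-\phi(T)c)$ in $E_i$ lies in $\sqrt{\omega_i}\,(\pi(\lambda_i)-\phi(\lambda_i))e_i+W_i$, so its squared norm is at least $(1-\beta_i)\omega_i(\pi(\lambda_i)-\phi(\lambda_i))^2$. The error is therefore at least $1-\sum_i\beta_i$ times the minimum in the lemma, and it is enough to show that $\mathbb E\beta_i\leq N/(d-N-2)$.

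In an extension $\gamma_i$ is orthogonal to the current $W_i$, so $\beta_i$ increases by $(e_i^T\gamma)^2/\|\gamma_i\|^2$. This ratio does not depend on the length of $\gamma$, so we may take $\gamma$ to be a standard Gaussian vector in $S^\perp$. The subspace $F=E_i\cap W_i^\perp\cap e_i^\perp$ lies in $S^\perp$ and has dimension at least $d-N$. The denominator is at least the squared norm of the projection of $\gamma$ onto $F$, which is a chi-squared variable with $\dim F$ degrees of freedom. That variable is independent of $e_i^T\gamma$, which has variance at most one. The expected increase is thus at most $1/(d-N-2)$, and summing over the extensions finishes the proof. \qed

\subsection*{Proof of lemma~\ref{l-cheb}}
We use a result of Chebyshev, see \cite[Chapter II]{achieser}. For $x_0>1$, the error of the best uniform approximation to $1/(x_0-x)$ on $[-1,1]$ by polynomials of degree at most $k$ is $(x_0-\sqrt{x_0^2-1})^k/(x_0^2-1)$. After an affine change of variable, the best approximation $\pi_\star$ to $1/s$ on $[\alpha,\beta]$ has error
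\[
E=\frac12\Big(\frac1\alpha-\frac1\beta\Big)\rho(\beta/\alpha)^k\geq\frac{\rho(\beta/\alpha)^{k+1}}{2\alpha},
\]
where we used $1-1/x\geq\rho(x)$. By the alternation theorem, $1/s-\pi_\star(s)$ takes the values $\pm E$ with alternating signs at points $s_0<\dots<s_{k+1}$. Its derivative of order $k+1$ never vanishes, so by Rolle's theorem its first derivative has at most $k$ zeros. At most $k$ of the points are therefore interior, and $s_0=\alpha$.

Write the divided difference of a function $\varphi$ as $\varphi[s_0,\dots,s_{k+1}]=\sum_i\eta_i\varphi(s_i)$, and let $\Sigma=\sum_i|\eta_i|$ and $\nu_i=|\eta_i|/\Sigma$. The $\eta_i$ are nonzero and alternate in sign, and this functional vanishes on polynomials of degree at most $k$. Let $\chi(s)=1/s$. Applying the functional to $\chi-\pi_\star$ gives $|\chi[s_0,\dots,s_{k+1}]|=E\Sigma$. By the Leibniz rule,
\[
(\psi\chi)[s_0,\dots,s_{k+1}]=\sum_{j=0}^{k+1}\psi[s_0,\dots,s_j]\,\chi[s_j,\dots,s_{k+1}].
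\]
Both $\psi$ and $\chi$ are completely monotone, so every nonzero term has sign $(-1)^{k+1}$. Keeping only the term $j=0$, we find that for every $\pi$ of degree at most $k$,
\[
\psi(\alpha)E\Sigma\leq\big|(\psi\chi-\pi)[s_0,\dots,s_{k+1}]\big|\leq\Sigma\,\Big(\sum_i\nu_i\big(\psi(s_i)/s_i-\pi(s_i)\big)^2\Big)^{1/2},
\]
where the last step is the Cauchy--Schwarz inequality. Dividing by $\Sigma$ and squaring proves the lemma. \qed

\end{document}
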